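\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amsfonts,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Escaping From Convexity --- \\ The Exact Power of Strict Saddle Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy stochastic gradient descent finds a local minimum of any strict saddle function in polynomial time. We determine which estimation problems can be solved this way when the loss may be chosen freely: they are exactly the problems that can be solved with statistical queries. Losses whose local minima are all global are much weaker. If a loss has a robust form of that property for every data distribution, then on noisy data it can be minimized in logarithmically many rounds of queries. It can therefore be replaced by a convex loss, at a quasi-polynomial cost in accuracy.

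The difference between the two classes is exponential. We give a concept class that is learned under random classification noise by stochastic gradient on an explicit strict saddle loss, while every convex loss, in any dimension, must be minimized to exponentially small error. For a slightly larger problem, every strict saddle loss of subexponential size has local minima that are not global.
\end{abstract}

\section{Introduction}

A standard way to learn something about an unknown distribution $D$ is to choose a loss $\phi$, run stochastic gradient descent on
\begin{equation}\label{eq:opt}
f_D(w)=\E_{x\sim D}[\phi(w,x)],
\end{equation}
and read the answer from the final iterate. For a long time this recipe had general guarantees only for convex losses and their close relatives. \citet{GHJY} showed that it also works for \emph{strict saddle} functions, which may have exponentially many local minima and saddle points. Their application was orthogonal tensor decomposition. Many others followed, usually through a theorem stating that all local minima are global.

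These results show that particular non-convex losses are tractable. They do not show that non-convexity was needed. Permutation symmetry prevents the natural objectives for decomposing $T=\E[g(x)]$ from being convex, but $\|w-g(x)\|^2$ is convex and its minimizer also determines the components. In general one may add variables, lift, relax or regularize. To compare two classes of losses, we have to allow all such reformulations.

\medskip
\noindent\textbf{Question:} Which problems have a strict saddle formulation? Is there one that has no convex formulation, or none in which all local minima are global?
\medskip

We answer both parts. The strict saddle property is as general as it could be, given that it yields a statistical query algorithm. It is exponentially more powerful than convexity, and the extra power comes from local minima that are correct without being global.

\subsection{Summary of Results}

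\paragraph{Strict saddle losses}
A statistical query algorithm sees $D$ only through approximate expectations of bounded functions of its choice \citep{Kearns}. Every such algorithm can be turned into a landscape.

\begin{theorem}[informal]
A problem has a strict saddle loss of polynomial size, all of whose local minima give correct answers, if and only if it can be solved with polynomially many statistical queries of inverse polynomial tolerance.
\end{theorem}

This holds for arbitrary search problems, supervised or not (Theorem~\ref{thm:complete}). The loss satisfies the hypotheses of \citet{GHJY} as stated, so their algorithm succeeds from every initial point.

\paragraph{Losses without spurious local minima}
The next result says that the familiar kind of benign non-convexity is convexity in disguise.

\begin{theorem}[informal]
Suppose that, for every data distribution, all approximate second-order stationary points of a loss are nearly optimal. Under any constant rate of label noise and a known input distribution, this loss can be minimized in logarithmically many rounds of statistical queries. Every such problem that it solves is also solved by minimizing a convex loss to inverse quasi-polynomial accuracy.
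\end{theorem}

The formal versions are Theorem~\ref{thm:rounds} and Corollary~\ref{cor:hidden}. They apply to any loss for which a few expectations certify optimality.

\paragraph{An exponential separation}
We apply both ideas to learning a parity that changes by at most one variable from each task to the next.

\begin{theorem}[informal]
Drifting parities on $n$ bits are learned under random classification noise by an explicit strict saddle loss in $4n^3$ variables. Any convex loss that learns them must be minimized to accuracy $2^{-\Omega(n)}$. If some tasks may carry no signal, then every strict saddle loss of size $2^{o(n)}$ for the problem has a non-global local minimum on some instance.
\end{theorem}

For noise rates of at least $0.15$ the bound on convex losses is tight: none improves on a lookup table by more than a factor $O(n)$.

\subsection{Related Works}

\paragraph{Benign landscapes}
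Absence of spurious local minima is known for many low rank problems \citep{GJZ}. It can sometimes be obtained by redesigning the loss \citep{GLM} or the architecture \citep{ZBGL}. It is often explained by a smooth map onto a convex problem \citep{LKB}. Corollary~\ref{cor:hidden} assumes no such map. We use quantitative definitions throughout, since qualitative ones can coexist with hardness \citep{FWBH}.

\paragraph{Gradient methods and statistical queries}
Statistical queries suffice to minimize convex losses \citep{FGV}, and approximate function values suffice to find second-order stationary points \citep{JLGJ}. The easy direction of Theorem~\ref{thm:complete} is thus essentially known. Conversely, \citet{AKMSS} simulate statistical query algorithms by gradient descent from a designed initialization, without controlling the rest of the landscape. The closest precedent for our construction is the simulation of query algorithms by discrete evolution \citep{F08}. We maintain a guess for $D$ by multiplicative weights, as do \citet{HR} and \citet{F17}. We round answers with random thresholds, as do \citet{ILPS}. Reductions to single-bit flips go back to \citet{JPY}. The instability of mixed points of a multilinear potential appears in \citet{KPT}, and the tensor objective of \citet{GHJY} is such a potential in the squared coordinates.

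\paragraph{Lower bounds for convex methods}
\citet{LS} showed that random classification noise defeats convex potential boosters. Separations between neural networks and kernels \citep{DM,ABM} rule out linear prediction over a fixed feature map. The lower bounds of \citet{FGV} cover general convex losses, but they come from query hardness and so apply equally to strict saddle losses. We know of no earlier separation from all convex losses. Our example is related to masked parities \citep{KLNRS} and staircase functions \citep{ABM}.

\paragraph{Statistical preconditioning}
A convex objective can be minimized in few rounds when a similar objective is known in advance \citep{SSZ,LFN}. Theorem~\ref{thm:rounds} is modeled on this fact and attains the corresponding rate without convexity.

\section{Preliminaries}

\paragraph{Notation}
Samples lie in a finite set $X$. For a signed measure $M$ on $X$ we write $\ip{M}{q}=\sum_x M(x)q(x)$ and $\|M\|_1=\sum_x|M(x)|$. Products, ratios and inequalities of functions on $X$ are pointwise. We extend (\ref{eq:opt}) by $f_M(w)=\ip{M}{\phi(w,\cdot)}$, and set $\gap_M(w)=f_M(w)-\inf f_M$.

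\subsection{Problems and formulations}

A \emph{problem} is a family $\cD$ of distributions on $X$, with a set of valid answers for each $D\in\cD$.

\begin{definition}
A \emph{formulation} consists of a set $W$, a loss $\phi:W\times X\to[-1,1]$ and a decoder that maps $W$ to answers. It has \emph{margin} $\mu$ for $D$ if every $w$ with $\gap_D(w)\le\mu$ is decoded to a valid answer. It is \emph{convex} if $W$ is a closed convex subset of the unit ball of a Hilbert space and each $\phi(\cdot,x)$ is convex and $1$-Lipschitz.
\end{definition}

The formulation may depend on $\cD$ but not on $D$, and the decoder sees no data. Regularizers are part of $\phi$. A \emph{random} formulation is drawn independently of the data. Our lower bounds place no limit on the cost of computing the loss or the decoder.

\subsection{Strict saddle formulations}

Following \citet{GHJY}, $f$ is $(\alpha,\gamma,\epsilon,\delta)$-\emph{strict saddle} if every $w$ with $\|\nabla f(w)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(w))>-\gamma$ lies within $\delta$ of a local minimum $w^\star$, where $f$ is $\alpha$-strongly convex on the ball of radius $2\delta$ around $w^\star$.

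\begin{definition}
A loss on $W=\R^N$ is \emph{smooth of size $S$} if $N\le S$ and its partial derivatives of orders one to three are continuous and bounded by $S$. It gives a \emph{strict saddle formulation of size $S$ for $D$} if, in addition, $f_D$ is strict saddle with $\alpha,\gamma,\epsilon,\delta\ge1/S$, and every point within $\delta$ of a local minimum is decoded to a valid answer.
\end{definition}

Theorem 6 of \citet{GHJY} concerns a bounded strict saddle function with Lipschitz gradient and Hessian, given through unbiased stochastic gradients with bounded error. It states that noisy stochastic gradient descent ends within any prescribed distance of a local minimum with probability $1-\zeta$, in time polynomial in the parameters and $\log(1/\zeta)$. So a strict saddle formulation solves its problem in $\poly(S)$ steps, from any starting point, with one sample per step.

\subsection{Statistical queries}

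A \emph{query} is a function $q:X\to[-1,1]$. An oracle of \emph{tolerance} $\tau$ may answer with any number within $\tau$ of $\ip{D}{q}$. An algorithm uses $R$ \emph{rounds} if it asks its queries in $R$ batches, each depending only on the answers to earlier batches. Success probabilities must hold for every $D\in\cD$ and every oracle. Tolerances and accuracies are always at most $1$.

\section{The power of strict saddle losses}\label{sec:complete}

In this section we show that escaping saddle points is equivalent to asking statistical queries.

\begin{theorem}[Completeness]\label{thm:complete}
Suppose a problem is solved with probability $p$ by $k$ queries of tolerance $\tau$. For every $\zeta\in(0,1)$ there is a random formulation which, for each $D\in\cD$, is a strict saddle formulation of size $\poly(k,1/\tau,1/\zeta,\log|X|)$ with probability at least $p-2\zeta$.

Conversely, a strict saddle formulation of size $S$ yields an algorithm with $\poly(S)$ queries of tolerance $1/\poly(S)$.
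\end{theorem}

\begin{remark}[Running time]
Suppose that the algorithm and its queries run in polynomial time. Suppose also that $D\le CU$ for all $D\in\cD$, where $U$ can be sampled efficiently and $C$ is polynomial. Then the proof gives stochastic gradients and a decoder that run in polynomial time. This covers classification under any efficiently samplable input distribution. For other families we bound only the size.
\end{remark}

\subsection{Proof sketch}

We pass through discrete local search. A \emph{search structure} has a finite set of states, a list of \emph{moves} (maps from states to states), and a cost $\ell(s,x)$. The \emph{energy} of $s$ is $E(s)=\ip{D}{\ell(s,\cdot)}$. A state is \emph{stable} if no move lowers its energy. The structure is \emph{$\kappa$-decisive} if every other state has a move that lowers the energy by at least $\kappa$. We take $\kappa\le1$.

\begin{lemma}[Local search]\label{lem:search}
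Under the hypothesis of Theorem~\ref{thm:complete} there is a random search structure, with an answer attached to each state, that has the following property. For each $D\in\cD$, with probability at least $p-2\zeta$, it is $\kappa$-decisive and all stable states have valid answers. The bit length of a state, the number of moves, $\max|\ell|$ and $1/\kappa$ are polynomial.
\end{lemma}

A state is a list of alleged mistakes in successive guesses for $D$. True allegations lower the energy and false ones raise it. The danger is an initial state whose list is already full. A regret bound shows that a full list has more energy than the empty one, so erasing it is a descent step.

\begin{lemma}[Bit flips]\label{lem:flip}
Consider a search structure with $L$-bit states and $J$ moves. It can be converted, independently of $D$, into one on a cube of dimension $N=O(LJ)$ whose moves flip single bits, with a map $z\mapsto s(z)$ to the old states. If the old structure is $\kappa$-decisive, then the new one is $\kappa/(2N)$-decisive and $s(z)$ is stable whenever $z$ is.
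\end{lemma}

To make the cube continuous, let $z\sim w$ mean that $z\in\{\pm1\}^N$ has independent coordinates with means $\cos w_i$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $B\ge1$, and let $\ell:\{\pm1\}^N\times X\to[-B,B]$ be $\kappa$-decisive for single-bit flips under $D$. Put
\begin{equation}\label{eq:smooth}
\phi(w,x)=\E_{z\sim w}[\ell(z,x)]+\frac{\kappa}{8}\sum_{i=1}^N\sin^2w_i .
\end{equation}
Then $f_D$ is strict saddle with parameters $1/\poly(N,B,1/\kappa)$. Its local minima are the points $w\in\pi\mathbb{Z}^N$ for which $\cos w$ is stable.
\end{lemma}

The first term is affine in each $\cos w_i$, so the second creates negative curvature at every stationary point off the lattice. The full proofs are in Appendix~\ref{app:complete}.

\section{Losses without spurious local minima}\label{sec:benign}

The local minima in Theorem~\ref{thm:complete} are all correct, but their values differ. We now ask what is lost by requiring them to be global.

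\subsection{Certificates of optimality}

When local minima are global, the gradient and Hessian at one point prove that no better point exists. This is the only consequence that we use.

\begin{definition}
A loss is \emph{$(k,\tau,\theta)$-certifiable} on a family $\mathcal{E}$ of distributions if for each $D\in\mathcal{E}$ there are a point $w_D$ and a set $Q_D$ of at most $k$ queries such that, for every $D'\in\mathcal{E}$,
\[
\max_{q\in Q_D}|\ip{D'-D}{q}|\le\tau\quad\Longrightarrow\quad\gap_{D'}(w_D)\le\theta .
\]
\end{definition}

\begin{lemma}\label{lem:cert}
The following hold on any family $\mathcal{E}$.
\begin{enumerate}
\item A convex formulation in dimension $N$ is $(N,\theta/(2\sqrt N),\theta)$-certifiable for every $\theta$.
\item Suppose a loss is smooth of size $S$, and for all $D\in\mathcal{E}$ the conditions $\|\nabla f_D(w)\|<a$ and $\lambda_{\min}(\nabla^2f_D(w))>-a$ imply $\gap_D(w)\le\theta$. Then it is $(2S^2,a/(2S^2),\theta)$-certifiable.
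\item A strict saddle formulation of size $S$ has margin $S^{-9}/4$. If all its local minima are global, then part 2 applies for every $a\le1/S$ with $\theta=Sa^2/2$.
\end{enumerate}
\end{lemma}

Part 2 also covers the Polyak--\L{}ojasiewicz condition, and it does not require isolated minimizers.

For $0<\nu\le1/2$, call $\cD$ \emph{$\nu$-noisy} if there is a measure $M$ with $\nu M\le D\le M$ for all $D\in\cD$. For example, suppose the inputs $u$ have a fixed distribution $P$ and each label $y$ has conditional probability at least $\nu$. Then $M(u,y)=P(u)$ works.

\begin{theorem}[Few rounds]\label{thm:rounds}
Let $\phi$ be $(k,\tau,\theta)$-certifiable on the family of all distributions, let $\cD$ be $\nu$-noisy, and put $R=\lceil\nu^{-1}\ln(4/(\nu\theta))\rceil$. There is a randomized $R$-round algorithm that outputs $w$ with $\E[\gap_D(w)]\le5\theta$ for every $D\in\cD$. It asks at most $(k+1)R^2$ queries of tolerance $\theta\tau/(16(k+1)R^3)$.
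\end{theorem}

The number of rounds does not depend on $k$, on $\tau$ or on the number of variables. Few rounds are in turn enough for convexity.

\begin{lemma}[Convexification]\label{lem:convex}
Suppose a problem is solved with probability $p$ by $k$ queries of tolerance $\tau$ in $R$ rounds, and let $0<\zeta\le1/2$. Then it has a random convex formulation in $O(kR/\tau)$ variables which, for each $D\in\cD$, has margin $(\zeta\tau/k)^{O(R)}$ with probability at least $p-\zeta$.
\end{lemma}

\begin{corollary}[Hidden convexity]\label{cor:hidden}
Suppose a $\nu$-noisy problem has a formulation with margin $\mu$ that is $(k,\tau,\mu/100)$-certifiable on all distributions. Put $S=k/(\tau\mu\nu)$. Then it has a random convex formulation in $\poly(S)$ variables which, for each $D\in\cD$, has margin $S^{-O(\nu^{-1}\log S)}$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
By Markov's inequality, the output of Theorem~\ref{thm:rounds} is decoded correctly with probability at least $0.95$. Apply Lemma~\ref{lem:convex} with $\zeta=0.05$.
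\end{proof}

Convex losses are themselves certifiable. So at constant noise, up to quasi-polynomial factors and a small loss in success probability, three resources are equivalent: convex losses, losses certifiable on all distributions, and polylogarithmically many rounds of queries. These are existence statements, and we do not claim that the convex loss is easy to evaluate.

\subsection{Proof sketch}

Draw $D$ from a prior, and let $D_j$ be its posterior mean after $j$ rounds. We write $D$, up to an exponentially small error, as a weighted average of measures $D_j'$, where $D_j'$ passes the certificate of $D_j$. The following lemma then transfers optimality back to $D$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $D,D_0',\dots,D_R'$ be random measures and $w_0,\dots,w_R$ random points, each taking finitely many values. Suppose $\E f_{D_j'}(w_j)=\E f_D(w_j)$ for all $j$. Then for $\lambda\ge1$,
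\[
\min_j\E\gap_D(w_j)\le\max_j\E\gap_{D_j'}(w_j)+\lambda^{-R}\,\E\Big\|\sum_{j=0}^R\lambda^j(D-D_j')\Big\|_1 .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum inside the norm. Since $|\phi|\le1$, every $w$ satisfies
\[
\sum_j\lambda^jf_D(w)\ge\sum_j\lambda^j\inf f_{D_j'}-\|Z\|_1.
\]
Take the infimum over $w$, then expectations, and use the hypothesis. This gives
\[
\sum_j\lambda^j\E\gap_D(w_j)\le\sum_j\lambda^j\E\gap_{D_j'}(w_j)+\E\|Z\|_1 .
\]
Divide by $\sum_j\lambda^j\ge\lambda^R$.
\end{proof}

A natural choice is $D_j'=D_j+\lambda(D-D_{j+1})$. It removes what round $j+1$ reveals and amplifies what is still hidden, and the sum telescopes. In general this measure has negative entries. Appendix~\ref{app:benign} repairs this by reweighting the queries, which is where the noise is used.

\section{Learning a drifting parity}\label{sec:parity}

A \emph{parity} on $\{\pm1\}^n$ is a function $\pm\prod_{i\in I}u_i$. Let $m=2n^2$. A \emph{chain} is a sequence of parities $\chi_0=1,\chi_1,\dots,\chi_m$ in which consecutive sets $I$ differ in at most one element. Fix a noise rate $\nu\in(0,1/2)$ and put $c=1-2\nu$.

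An instance is a chain together with integers $0\le a\le b\le m$. A sample is $(t,u,y)$, where the task $t\in\{1,\dots,m\}$ and the input $u$ are uniform, $y\in\{\pm1\}$, and
\[
\E[y\mid t,u]=c_t\chi_t(u),\qquad
c_t=\begin{cases}c&t\le a,\\0&a<t\le b,\\1&t>b.\end{cases}
\]
The \emph{chain problem} is to output $m$ parities whose first $a$ are $\chi_1,\dots,\chi_a$. An instance is \emph{intact} if $a=m$. On intact instances this is ordinary learning of the concept $(t,u)\mapsto\chi_t(u)$ with random classification noise of rate $\nu$.

\subsection{A strict saddle objective}

Let $l$ range over the $2n$ literals $\pm u_i$. We use one variable $w_{s,l}$ for each task and literal. Write $p_{s,l}=\sin^2(w_{s,l}/2)$, $p_{0,l}=0$ and $\kappa=c/(4m^2)$. The loss is
\begin{align}
\phi(w;t,u,y)={}&-y\prod_l\big(1-p_{t,l}+p_{t,l}\,l(u)\big)+\frac{\kappa}{2}\sum_{s,l}p_{s,l}(1-p_{s,l})\nonumber\\
&+\kappa\sum_{s,l}(m+1-s)\big(p_{s,l}+p_{s-1,l}-2p_{s,l}\,p_{s-1,l}\big).\label{eq:loss}
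\end{align}
Each task has one product unit, and the last term pulls it toward the previous task. The decoder multiplies the literals with $p_{s,l}>1/2$. A stochastic gradient costs $O(n^3)$ operations.

\begin{theorem}\label{thm:upper}
After rescaling, (\ref{eq:loss}) is a strict saddle formulation of size $\poly(n,1/c)$ for every instance of the chain problem.
\end{theorem}

\subsection{Lower bounds}

The lower bounds need much less than exact recovery. Say that a formulation, possibly random, \emph{learns with margin $\mu$} if the following holds for each intact instance with probability at least $3/4$: every $w$ with gap at most $\mu$ is decoded to a classifier that disagrees with $\chi_t(u)$ on less than a quarter of the pairs $(t,u)$.

\begin{theorem}[Separation]\label{thm:lower}
Suppose a formulation learns with margin $\mu$.
\begin{enumerate}
\item If it is always convex, in any dimension, then $\mu\le8(2^{-n/2}+c^n)$.
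\item If it is always $(k,\tau,\mu/8)$-certifiable on the instances of the chain problem, then $\mu\le16(k\tau^{-2}2^{-n}+c^n)$.
\end{enumerate}
In particular, for fixed $\nu$, a strict saddle formulation of the chain problem whose local minima are global on every instance has size $2^{\Omega(n)}$.
\end{theorem}

Unlike Theorem~\ref{thm:rounds}, part 2 assumes nothing about distributions outside the problem. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Appendix~\ref{app:parity}.

\begin{remark}[Tightness]
A lookup table has one variable $w(t,u)\in[-r,r]$ for each input, where $r=(m2^n)^{-1/2}$, and loss $-y\,w(t,u)$. Its gap is at least $cr$ times the error of $\operatorname{sign}w$, so it learns with margin $cr/5$. For fixed $\nu\ge0.15$ this matches part 1 up to a factor $O(n)$.
\end{remark}

\section{Conclusion}

The strict saddle property captures all statistical query algorithms, including the most sequential ones. On noisy data, losses that never have spurious minima capture only the parallel ones, as convex losses do. So for some problems an analysis of gradient descent has to show that local minima are useful without showing that they are optimal.

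Our lower bounds use the linearity of (\ref{eq:opt}) in $D$, and do not cover losses that couple several samples. We leave open whether the margin in Corollary~\ref{cor:hidden} can be made inverse polynomial, and whether the loss in Theorem~\ref{thm:complete} can be made efficiently computable for every family of distributions.

\appendix

\section{Detailed Analysis for Section~\ref{sec:complete}}\label{app:complete}

\subsection{From queries to sign tests}

A \emph{test tree} has $R$ rounds of $K$ tests each. In round $t$, the string $v\in\{\pm1\}^{K(t-1)}$ of earlier outcomes selects a function $q_v:X\to[-1,1]^K$. Each complete string is labeled by an answer. The \emph{true run} for $D$ takes the signs of $\ip{D}{q_v}$ as the outcomes of each round. The tree \emph{solves $D$ with clearance $\sigma$} if the true run ends at a valid answer and all expectations along it have absolute value at least $\sigma$.

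\begin{lemma}\label{lem:tree}
Suppose $k$ queries of tolerance $\tau$ in $R$ rounds solve a problem with probability $p$. Then a random test tree with $R$ rounds and $K=\lceil3k/\tau\rceil$ solves each $D\in\cD$ with clearance $\sigma=\zeta\tau/(4k)$, with probability at least $p-\zeta$.
\end{lemma}

\begin{proof}
Draw the coins of the algorithm, and independent shifts $\xi_1,\dots,\xi_k$ uniform in $[0,\tau]$. Replace the $i$-th query $q$ by the tests $(q-s)/2$ for $s\in(\xi_i+\tau\mathbb{Z})\cap[-1,1]$. Answer it with the largest $s$ whose test is positive, or with $-1$ if there is none. Pad each round with the constant test $1$. Stop any run that exceeds the algorithm's resource bounds.

On the true run these answers have tolerance $\tau$, so the output is valid with probability at least $p$. The $i$-th query on the true run is independent of $\xi_i$. Its expectation is therefore within $2\sigma$ of a threshold with probability at most $4\sigma/\tau=\zeta/k$. Take a union bound over $i$.
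\end{proof}

\subsection{From sign tests to local search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Take the tree of Lemma~\ref{lem:tree}, and suppose it solves $D$ with clearance $\sigma$. Performing its tests one at a time gives a binary tree of depth $J=KR$. At a node with test $q$, label the two outgoing edges by $q$ and $-q$, according to the outcome. Write $q_e$ for the label of edge $e$. Every edge of the true path has $\ip{D}{q_e}\ge\sigma$.

We need a list $Y$ of points of $X$, chosen without knowing $D$, that supports a distribution $P^\star$ with
\begin{equation}\label{eq:ref}
|\ip{P^\star-D}{q_e}|\le\sigma/4\quad\text{for all edges }e .
\end{equation}
The choice $Y=X$ always works. If $D\le CU$, we may instead draw $O(C^2(J+\log(1/\zeta))/\sigma^2)$ points from $U$. By Hoeffding's inequality and a union bound, with probability $1-\zeta$ the average of $qD/U$ over $Y$ is within $\sigma/8$ of $\ip{D}{q}$ for $q=1$ and for every $q_e$. Normalizing the weights $D/U$ then gives (\ref{eq:ref}).

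Let $T=\lceil4+64\sigma^{-2}\ln|Y|\rceil$. A state is a list $(t_1,\dots,t_j)$ of depths in $\{1,\dots,J\}$, with $0\le j\le T$. It determines distributions $P_0,\dots,P_j$ on $Y$ as follows. The distribution $P_0$ is uniform. Given $P_i$, let $\pi_i$ be the root-to-leaf path whose edges satisfy $\ip{P_i}{q_e}\ge0$, with a fixed rule for ties. Let $e_{i+1}$ be the sibling of the edge of $\pi_i$ at depth $t_{i+1}$, and set
\[
P_{i+1}\propto P_i\cdot(1+\sigma q_{e_{i+1}}/8).
\]
The answer of the state is the label at the end of $\pi_j$. Its cost is
\[
\ell(s,x)=\sum_{i=1}^j\big(\sigma/2-q_{e_i}(x)\big).
\]
If $j<T$, move $t$ appends $t$ to the list. If $j=T$, every move empties the list. There are three cases.

\emph{Case 1: $j<T$ and $\pi_j$ is the true path.} All siblings of its edges have expectation at most $-\sigma$. Every move raises the energy, so the state is stable. Its answer is valid.

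\emph{Case 2: $j<T$ and $\pi_j$ is another path.} The sibling of its first wrong edge lies on the true path. Appending that depth lowers the energy by at least $\sigma/2$.

\emph{Case 3: $j=T$.} Since $\ip{P_i}{q_{e_{i+1}}}\le0$, the total unnormalized weight never increases. Hence $\prod_{i\le T}(1+\sigma q_{e_i}(y)/8)\le|Y|$ for each $y\in Y$. Using $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, we obtain
\[
\sum_{i\le T}q_{e_i}(y)\le8\sigma^{-1}\ln|Y|+T\sigma/8 .
\]
Average over $P^\star$ and apply (\ref{eq:ref}). The energy is at least
\[
T\sigma/2-T\sigma/4-T\sigma/8-8\sigma^{-1}\ln|Y|\ge\sigma/2.
\]
The empty list has energy $0$.

So the structure is $\sigma/2$-decisive, and its stable states are those of Case 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
We may assume that every $L$-bit string is a state, by treating unused strings as copies of one fixed state. Add identity moves so that the moves $g_j$ are indexed by $j\in\mathbb{F}_2^b$, with $2^b\le2J$ and $g_0$ the identity.

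A vertex $z$ consists of selector bits $y_j\in\{0,1\}$ for $j\ne0$, and a register of $3L$ bits for each element of $\mathbb{F}_2^b$. A register stores a state by repeating each bit three times, and is read by majority. The \emph{active} register is $r=\sum_jy_jj$, and $s(z)$ is the state read from it. Let $d(z)\le N$ be the total Hamming distance, over all $j$, between register $r+j$ and the encoding of $g_j(s(z))$. The new cost is $\ell(s(z),x)+\kappa'd(z)$, where $\kappa'=\kappa/(2N)$.

Suppose $d(z)>0$, and correct one mismatched bit. This preserves $s(z)$, since a mismatched bit in the active register is a minority bit. The energy falls by $\kappa'$.

Suppose $d(z)=0$. Flipping a register bit preserves $s(z)$ and raises the energy by $\kappa'$. Flipping $y_j$ activates register $r+j$, so the new energy lies between $E(g_j(s(z)))$ and $E(g_j(s(z)))+\kappa/2$. If $s(z)$ is stable, no flip helps. Otherwise some flip gains at least $\kappa/2$.
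\end{proof}

\subsection{From local search to a strict saddle function}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The first term of (\ref{eq:smooth}) equals $\sum_z\ell(z,x)\prod_i(1+z_i\cos w_i)/2$. For each factor and each of its derivatives, the absolute values at $z_i=\pm1$ sum to at most $1$. So the partial derivatives of $\phi$ of orders one to three are bounded by $2B$, and the Hessian is $\rho$-Lipschitz with $\rho=2BN^{3/2}$.

Write $f=f_D=F(\cos w)+\frac\kappa8\sum_i\sin^2w_i$, where $F$ is the multilinear extension of $E$. Since $\partial_iF$ does not depend on the $i$-th coordinate,
\[
\partial_if=-\sin w_i\Big(\partial_iF-\frac\kappa4\cos w_i\Big),\qquad
\partial_i^2f=-\cos w_i\Big(\partial_iF-\frac\kappa4\cos w_i\Big)-\frac\kappa4\sin^2w_i .
\]
Also $\partial_i\partial_jf=\sin w_i\sin w_j\,\partial_i\partial_jF$ for $i\ne j$. Choose
\[
\delta=\frac{\kappa}{16\rho},\quad a=\frac{\delta}{2\sqrt N},\quad\alpha=\frac\kappa8,\quad\gamma=\frac{\kappa a^2}8,\quad\epsilon=\frac{\kappa a^3}8,
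\]
and let $\|\nabla f(w)\|<\epsilon$. If $|\sin w_i|\ge a$ for some $i$, then $\partial_i^2f\le\epsilon/a-\kappa a^2/4=-\gamma$.

Otherwise $w$ is within $\frac\pi2a\sqrt N\le\delta$ of a point $w^\star\in\pi\mathbb{Z}^N$. Let $z=\cos w^\star$, and let $z^i$ be $z$ with bit $i$ flipped. The gradient vanishes at $w^\star$, and the Hessian there is diagonal with entries
\[
\kappa/4+\big(E(z^i)-E(z)\big)/2.
\]
Within distance $2\delta$ the Hessian changes by at most $\kappa/8$. If $z$ is unstable, one entry is at most $-\kappa/4$, so $\lambda_{\min}(\nabla^2f(w))\le-\gamma$. If $z$ is stable, all entries are at least $\kappa/4$. Then $f$ is $\alpha$-strongly convex on the ball, and $w^\star$ is its only stationary point there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Apply Lemmas~\ref{lem:search}, \ref{lem:flip} and~\ref{lem:smooth}, and divide the loss by $B+N$. Decode $w$ by the answer of $s(\operatorname{sign}\cos w)$. This proves the first claim.

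For the remark on running time, use the sampled list $Y$ and draw the shifts in Lemma~\ref{lem:tree} from a fine grid. Then $\ell$ is computable in polynomial time. Given $x\sim D$, draw $z\sim w$. Half the difference between the costs at $z_i=1$ and $z_i=-1$ is a bounded unbiased estimate of $\partial_iF$, which gives a stochastic gradient.

For the converse, note that $f_D$ has an $S^2$-Lipschitz gradient and an $S^3$-Lipschitz Hessian. By Taylor's theorem, for $0<a\le1$,
\begin{equation}\label{eq:descent}
\text{slope or curvature at most $-a$ in a unit direction permits a decrease of }a^3/(2S^6).
\end{equation}
The step has length $a/S^2$ in the first case. In the second it has length $2a/S^3$ and one of two signs.

Query the first and second partial derivatives of $\phi/S$, so as to estimate the gradient and Hessian within $1/(4S)$ in norm. Suppose the estimates show slope or curvature at most $-3/(4S)$ in some direction. Then apply (\ref{eq:descent}) with $a=1/(2S)$, querying the loss to choose the sign. Since $|f_D|\le1$, this happens at most $\poly(S)$ times. When it stops, $\|\nabla f_D\|<1/S$ and $\lambda_{\min}(\nabla^2f_D)>-1/S$. The point is then within $\delta$ of a local minimum, and is decoded correctly.
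\end{proof}

\section{Detailed Analysis for Section~\ref{sec:benign}}\label{app:benign}

\subsection{Certificates}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For part 1, extend each $\phi(\cdot,x)$ to a convex $1$-Lipschitz function on the whole space, and let $w_D$ minimize $f_D$ on $W$. By the sum rule there are subgradients $g(x)$ of $\phi(\cdot,x)$ at $w_D$ such that $\ip{D}{g}\cdot(w-w_D)\ge0$ for all $w\in W$. They satisfy $\|g(x)\|\le1$. For any distribution $D'$ we have $f_{D'}(w)\ge f_{D'}(w_D)+\ip{D'}{g}\cdot(w-w_D)$. Therefore
\begin{equation}\label{eq:convexcert}
\gap_{D'}(w_D)\le2\|\ip{D'-D}{g}\| .
\end{equation}
This holds in any Hilbert space. In dimension $N$, take the coordinates of $g$ as the queries.

For part 2, use (\ref{eq:descent}) to choose a point $w_D$ whose gap is so small that $\|\nabla f_D\|<a/2$ and $\lambda_{\min}(\nabla^2f_D)>-a/2$ there. Take the first and second partial derivatives of $\phi/S$ at $w_D$ as the queries. If $D'$ agrees with $D$ on them within $a/(2S^2)$, then the gradient and Hessian each change by at most $a/2$.

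For part 3, (\ref{eq:descent}) with $a=1/S$ shows that a point with gap at most $S^{-9}/4$ is within $\delta$ of a local minimum. So is any point that satisfies the two conditions of part 2 with $a\le1/S$. By strong convexity, the value at such a point exceeds that local minimum by at most $a^2/(2\alpha)\le Sa^2/2$.
\end{proof}

\subsection{Few rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Discard the points where $M=0$, and note that $\|M\|_1\le1/\nu$. Put
\[
\lambda=\frac1{1-\nu}\le2,\qquad s=\frac{\tau}{8R},\qquad k'=(k+1)R^2,\qquad\tau'=\frac{\theta s}{k'} .
\]
Let $\cD_0\subseteq\cD$ be a finite $\tau'/2$-net in $\|\cdot\|_1$. We first assume that $D$ is drawn from a known prior on $\cD_0$. We also assume an \emph{ideal oracle}, which adds independent noise, uniform in $[-s,s]$, to each true expectation.

\paragraph{The algorithm} Let $D_j$ be the posterior mean of $D$ after $j$ rounds, and let $\omega_j=D_j/M\in[\nu,1]$. Let $w_j$ and $Q_j$ be the certificate of $D_j$, with the constant query $1$ added to $Q_j$. For $j<i$ define
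\[
\psi_{j,i}=\omega_j\prod_{j<l<i}\lambda(1-\omega_l).
\]
This function takes values in $[0,1]$ and is known after round $i-1$. In round $i=1,\dots,R$, ask the queries $q\psi_{j,i}$ for all $0\le j<i$ and $q\in Q_j$. There are at most $k'$ queries in total.

Each posterior is the prior restricted to the distributions consistent with the answers. So the posteriors take finitely many values. All distributions in the support after round $i$ are within $s$ of the answers in that round, and hence
\begin{equation}\label{eq:agree}
|\ip{D-D_i}{q\psi_{j,i}}|\le2s\qquad(j<i,\ q\in Q_j).
\end{equation}

\paragraph{The decomposition} For the analysis, set $H_R=0$. For $j=R,\dots,0$ define
\[
H_{j-1}=\lambda\big[D-D_j+(1-\omega_j)H_j\big],\qquad D_j'=D_j+\omega_jH_j=\omega_j(M+H_j).
\]
We claim that $H_j\ge-M$ for all $j$. This holds for $j=R$. If it holds for $j$, then
\[
H_{j-1}\ge\lambda\big[D-D_j-(M-D_j)\big]=-\lambda(M-D)\ge-M,
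\]
because $D\ge\nu M$. Thus every $D_j'$ is nonnegative.

Unrolling the recursion writes $H_j$ as a sum over $i>j$ of the measures $D-D_i$, each multiplied by a function known after round $i-1$. In particular,
\begin{equation}\label{eq:unroll}
D_j'-D_j=\lambda\sum_{i=j+1}^R\psi_{j,i}\,(D-D_i).
\end{equation}
Each $D-D_i$ has mean zero given the first $i$ rounds. It follows that $\E H_{-1}=0$. It also follows that $D_j'$, like $D$, has mean $D_j$ given the first $j$ rounds. Hence $\E f_{D_j'}(w_j)=\E f_D(w_j)$.

The definitions give $D-D_j'=H_{j-1}/\lambda-H_j$, so
\[
\sum_{j=0}^R\lambda^j(D-D_j')=H_{-1}/\lambda .
\]
Since $H_{-1}$ has mean zero and is at least $-M$, we have $\E\|H_{-1}\|_1\le2\|M\|_1\le2/\nu$.

By (\ref{eq:agree}) and (\ref{eq:unroll}), $|\ip{D_j'-D_j}{q}|\le4Rs=\tau/2$ for all $q\in Q_j$. Taking $q=1$ shows that the mass of $D_j'$ is within $\tau/2$ of $1$. Normalizing $D_j'$ therefore changes each query by at most another $\tau/2$. The normalized distribution passes the certificate of $D_j$, which gives $\gap_{D_j'}(w_j)\le3\theta/2$. Since $\lambda^R\ge e^{\nu R}\ge4/(\nu\theta)$, Lemma~\ref{lem:avg} provides an index $j$ with $\E\gap_D(w_j)\le2\theta$. The algorithm outputs this $w_j$.

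\paragraph{Removing the assumptions} Each algorithm with these resources has a vector of expected gaps in $\R^{\cD_0}$. Suppose the convex hull of these vectors missed the open set where all coordinates are below $3\theta$. A separating hyperplane would give a prior under which every algorithm has expected gap at least $3\theta$, contrary to what we proved. So some finite mixture of algorithms has expected gap below $3\theta$ for every $D\in\cD_0$.

Now take $D\in\cD$ and an oracle of tolerance $\tau'/2$. It has tolerance $\tau'$ for the nearest point of the net. Add uniform noise in $[-s,s]$ to its answers. Each answer is then within total variation distance $\tau'/(2s)$ of the ideal answer for that net point. Gaps are at most $2$, so the expected gap grows by at most $k'\tau'/s=\theta$. Passing from the net point back to $D$ adds at most $\tau'\le\theta$.
\end{proof}

\subsection{Convexification}

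\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Take the tree of Lemma~\ref{lem:tree}, and suppose it solves $D$ with clearance $\sigma$. Let $N=KR$ and $w=(w_1,\dots,w_R)\in[-1,1]^N$, with one block for each round. Write $w_{<t}$ for the first $t-1$ blocks. Put $h=\sigma/(8K)$ and $\phi=\sum_{t=1}^Rh^t\phi_t$, where
\[
\phi_t(w,x)=\max_{v\in\{\pm1\}^{K(t-1)}}\Big[-\frac1K\,w_t\cdot q_v(x)-2\|w_{<t}-v\|_1\Big].
\]
The $\ell_1$ distance to a vertex is affine on the cube. So $\phi_t$ is a maximum of affine functions, and $\phi$ is convex and $3\sqrt N$-Lipschitz.

Let $w^\star$ be the true run and $d_t=\|w_t-w_t^\star\|_1$. At $w^\star$ the maximum is attained by $v=w_{<t}^\star$, since that term is at least $-1$ and all others are at most $-3$. Using the same $v$ as a lower bound at $w$ gives
\[
\ip{D}{\phi_t(w,\cdot)-\phi_t(w^\star,\cdot)}\ge8h\,d_t-2\sum_{i<t}d_i .
\]
Multiply by $h^t$ and sum over $t$. The coefficient of $d_t$ is at least $h^t(8h-4h)$. Thus $\gap_D(w)\ge4h^{R+1}\|w-w^\star\|_1$. Every point with gap at most $h^{R+1}$ has the signs of $w^\star$, and these determine a valid answer. Finally, subtract $\phi(0,x)$ and rescale the cube and the loss. This divides the margin by $3N$.
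\end{proof}

\section{Detailed Proofs for Section~\ref{sec:parity}}\label{app:parity}

\subsection{The strict saddle objective}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Identify a vertex of the cube with sets of literals $A_1,\dots,A_m$, and put $A_0=\emptyset$. Let $\chi_A$ be the product of the literals in $A$. Since $\sin^2w_{s,l}=4p_{s,l}(1-p_{s,l})$, the loss (\ref{eq:loss}) is (\ref{eq:smooth}) for the cost
\[
\ell(A;t,u,y)=-y\chi_{A_t}(u)+\kappa\sum_s(m+1-s)|A_s\triangle A_{s-1}|.
\]
This cost is bounded by $1+n$. Its first term has expectation $-\frac1m\sum_tc_t\rho_t$, where $\rho_t=\E_u[\chi_{A_t}\chi_t]\in\{0,\pm1\}$.

Toggling a literal in $A_t$ changes the set of variables of $\chi_{A_t}$. So $\rho_t$ is zero before or after the move. The first term of the energy therefore changes by $0$ or by at least $c/m$ in absolute value. The second changes by an odd multiple of $\kappa$, of absolute value at most $2m\kappa=c/(2m)$. Hence the structure is $\kappa$-decisive. Moreover, for $t\le a$, any toggle that increases $\rho_t$ lowers the energy.

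Let $A$ be stable. Suppose $t\le a$ is the first task with $\chi_{A_t}\ne\chi_t$. There are three cases.
\begin{enumerate}
\item If $\rho_t=-1$, any toggle in $A_t$ increases $\rho_t$.
\item If $\rho_t=0$ and $A_t=A_{t-1}$, then $\chi_t=l\chi_{t-1}=l\chi_{A_t}$ for some literal $l$. Toggling $l$ increases $\rho_t$.
\item If $\rho_t=0$ and there is $l\in A_t\triangle A_{t-1}$, then toggling $l$ in $A_t$ lowers the second term by at least $\kappa$. This lowers the energy unless $l\chi_{A_t}=-\chi_t$. In that case toggling $-l$ increases $\rho_t$.
\end{enumerate}
Each case contradicts stability. So all stable states are correct, and Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a chain by setting $\chi_t=\chi_{t-1}\xi_t$. The $\xi_t$ are independent and uniform in $\{\pm1,\pm u_i\}$, where $i\equiv t\pmod n$. Let $D$ be its intact instance. By averaging, fix the coins of the formulation so that it has margin $\mu$ with probability at least $3/4$ over $D$.

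For $0\le j\le n$, let $D_j$ be the mean of $D$ given $\chi_1,\dots,\chi_{jn}$. Later parities have uniform signs, so $D_j$ is the instance with $a=jn$ and $b=m$. Put $D_{n+1}=D$, $\lambda=1/c$ and
\[
D_j'=D_j+\lambda(D-D_{j+1})\qquad(0\le j\le n).
\]
For $j<n$ this is the instance with $a=jn$ and $b=(j+1)n$, while $D_n'=D_n$. Each $D_j'$ has conditional mean $D_j$, and
\[
\sum_{j=0}^n\lambda^j(D-D_j')=D-D_0 .
\]

Let $w_j$ be any point determined by $D_j$. Negating all the $\chi_t$ with $t>m/2$ preserves the conditional law of the chain. So, with probability at least $1/2$, the classifier decoded from $w_j$ errs on at least half of the pairs with $t>m/2$. Its total error is then at least $1/4$. With probability at least $1/4$ this happens while the margin guarantee holds, which forces $\gap_D(w_j)>\mu$. Lemma~\ref{lem:avg} now gives
\begin{equation}\label{eq:key}
\mu/4\le\max_j\E\gap_{D_j'}(w_j)+2c^n .
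\end{equation}

Next we show that $D_j'$ is hard to tell from $D_j$. Let $q$ be determined by $D_j$ and take values in the unit ball of a Hilbert space. For $j<n$,
\[
\ip{D_j'-D_j}{q}=\frac1m\sum_{t>(j+1)n}\E_{u,y}\big[y\chi_t(u)q(t,u,y)\big],
\]
where $u$ and $y$ are independent and uniform. Given the first $jn$ parities, the variable set of each $\chi_t$ in this sum is uniform among all $2^n$ sets. The corresponding functions $y\chi(u)$ are orthonormal. By Bessel's inequality each summand has mean square norm at most $2^{-n}$. Therefore, for all $j\le n$,
\begin{equation}\label{eq:hidden}
\E\|\ip{D_j'-D_j}{q}\|^2\le2^{-n}.
\end{equation}

For part 1, let $w_j$ minimize $f_{D_j}$. By (\ref{eq:convexcert}) and (\ref{eq:hidden}), $\E\gap_{D_j'}(w_j)\le2\cdot2^{-n/2}$. Substituting in (\ref{eq:key}) gives the claim.

For part 2, let $w_j$ be the point in the certificate of $D_j$. By (\ref{eq:hidden}), Markov's inequality and a union bound, $D_j'$ fails that certificate with probability at most $k\tau^{-2}2^{-n}$. So $\E\gap_{D_j'}(w_j)\le\mu/8+2k\tau^{-2}2^{-n}$. Again substitute in (\ref{eq:key}).

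Finally, consider a strict saddle formulation of size $S$ whose local minima are global on every instance. By Lemma~\ref{lem:cert} it has margin $\mu=S^{-9}/4$. Taking $a=S^{-5}/4$ in that lemma, it is also $(2S^2,S^{-7}/8,\mu/8)$-certifiable. Part 2 then forces $S\ge2^{\Omega(n)}$.
\end{proof}

\end{document}
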